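# The Role of Feedback When Switching Observations Is Also Costly

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with switching costs and a budget of $B$ observations, where starting to observe an action incurs a *setup cost* $\lambda$. For $\lambda=0$, Cheng, Zhou, and Ji (2023) determined the minimax regret, which is attained by using either the bandit feedback or the budget and discarding the other. Setup costs change this picture.

We first consider bandit feedback plus $B\le T/2$ extra observations over $T$ rounds. For any fixed number $K$ of actions, we show that the minimax regret is $\widetilde\Theta(\min\{T^{2/3},\,T/\sqrt B+(\lambda T^3/B)^{1/4}\})$. This can be polynomially smaller than what either type of feedback achieves alone. We then consider a budget of $B\le KT/2$ total observations, and determine the minimax regret up to absolute constants in $K$, $T$, $B$, and $\lambda$. It has up to three phase transitions. In particular, a unit setup cost leaves the rate unchanged for $B\le T$, but removes all further improvement between $B=T$ and $B=KT/2$.

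## 1 Introduction

In adversarial online learning, a learner picks one of $K$ actions in each of $T$ rounds and competes with the best fixed action. When changing the action costs one unit, the feedback decides the rate. The minimax regret is of order $\sqrt T$ under full information (Geulen et al., 2010) and $\widetilde\Theta(T^{2/3})$ under bandit feedback (Arora et al., 2012; Dekel et al., 2014).

Cheng et al. (2023) connected these extremes through a budget of $B$ freely placed observations. The budget alone gives regret $\widetilde\Theta(T\sqrt{K/B})$. Adding bandit feedback gives the smaller of this and $\widetilde\Theta(K^{1/3}T^{2/3})$.

In their model the learner pays for changing what it *plays*, but not for changing what it *observes*. Their algorithms use this freedom by scattering observations over isolated random rounds. Yet their motivating observations are A/B tests and evaluations of undeployed models, and both must be set up before they return anything. If each setup costs $\lambda$, scattering adds $\lambda B$ to the regret, and the guarantee never beats $(\lambda K)^{1/3}T^{2/3}$. Observing in long stretches saves setups, but a stretch of identical losses is only one sample. We therefore ask: *what is an observation budget worth when switching observations is also costly?*

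**Our Contributions.**

**(i)** For bandit learning with extra observations, we characterize the minimax regret for every $\lambda$ and every fixed $K$ (Section 3). Setup costs up to $T/B$ do not affect the rate. Beyond that point a new rate $(\lambda T^3/B)^{1/4}$ appears.

**(ii)** For a total observation budget, we characterize the minimax regret with no logarithmic gap (Section 4).

**(iii)** We show that the two types of feedback become complementary (Table 1). For example, take $B=T^{5/6}$ and $\lambda=T^{1/6}$. Each type alone gives $\widetilde\Theta(T^{2/3})$, and together they give $\widetilde\Theta(T^{7/12})$. For general $K$, combining them preserves the rate of Cheng et al. for all $\lambda\le KT/B$.

*Table 1. Minimax regret for fixed $K$ and $K\le B\le T/2$, up to logarithmic factors.*

| Feedback | $\lambda=0$ (known) | $0\le\lambda\le T/K$ |
|---|---|---|
| Bandit | $T^{2/3}$ | $T^{2/3}$ |
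| Budget | $T/\sqrt B$ | $T/\sqrt B+\min\{\lambda^{1/3}T^{2/3},\,T\sqrt{\lambda/B}\}$ |
| Both | $\min\{T^{2/3},\,T/\sqrt B\}$ | $\min\{T^{2/3},\,T/\sqrt B+(\lambda T^3/B)^{1/4}\}$ |

## 2 Problem Setup

Let $T\ge K\ge2$. An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^K$. At round $t$ the learner chooses an action $X_t\in[K]$ and an observation set $\mathcal O_t\subseteq[K]$. Every run must satisfy $\sum_t|\mathcal O_t|\le B$. In the *extra* setting the learner then sees the losses of $\mathcal O_t\cup\{X_t\}$. In the *total* setting it sees only those of $\mathcal O_t$.

A *session* is a maximal interval during which one action stays in $\mathcal O_t$. The number of sessions is $n=\sum_t|\mathcal O_t\setminus\mathcal O_{t-1}|$, where $\mathcal O_0=\emptyset$. With $S$ the number of action switches, the regret is
$$\mathbb E\Big[\sum_{t=1}^T\ell_t[X_t]+S+\lambda n\Big]-\min_k\sum_{t=1}^T\ell_t[k].$$
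We denote its minimax values in the two settings by $R^{\rm ex}$ and $R^{\rm tot}$.

An interval used as a subscript denotes a sum, as in $\ell_I=\sum_{t\in I}\ell_t$. For a distribution $w$ on $[K]$, let $V_w(y)=\sum_kw[k](y[k]-\langle w,y\rangle)^2$. We use three known results.

- **(F1)** With bandit feedback alone, batched EXP3 has regret $O((K\ln K)^{1/3}T^{2/3})$ (Arora et al., 2012).
- **(F2)** For $\lambda=0$, $R^{\rm ex}=\widetilde\Theta(\min\{K^{1/3}T^{2/3},T\sqrt{K/B}\})$ (Cheng et al., 2023, Theorem 1).
- **(F3)** Even without any costs, $B\in[K,KT]$ total observations force regret $\Omega(T\sqrt{K/B})$ (Seldin et al., 2014, Theorem 2). Even with full information the regret is $\Omega(\sqrt{T\ln K})$ (Cesa-Bianchi and Lugosi, 2006; Orabona and Pál, 2015).

## 3 Bandit Learning with Setup Costs under Extra Observation Budget

### 3.1 Minimax Regret

**Theorem 1.** *Fix $K\ge2$. For all $1\le B\le T/2$ and $\lambda\ge0$,*
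$$R^{\rm ex}=\widetilde\Theta\Big(\min\Big\{T^{2/3},\ \frac T{\sqrt B}+\Big(\frac{\lambda T^3}{B}\Big)^{1/4}\Big\}\Big).$$

**Remark 1.** For $1\ll\lambda\ll T^{1/3}$ there are two phase transitions. The regret is flat until $B=T^{2/3}$, decays as $B^{-1/2}$ until $B=T/\lambda$, and then decays as $B^{-1/4}$. For larger $\lambda$, observations start to help only at $B=\lambda T^{1/3}$.

Write $r=(\lambda T^3/B)^{1/4}$. The main case is
$$B\le T/2,\qquad \lambda\ge T/B,\qquad r\le T^{2/3}.\tag{1}$$
In this case $r\ge T/\sqrt B$ and $\lambda=r^4B/T^3\le r$.

### 3.2 Lower Bound

**Proposition 1.** *Under (1), $R^{\rm ex}=\Omega(r/\ln^{3/2}T)$.*

The full proof is in Appendix A.

*Proof sketch.* To force regret $R$, cut time into blocks of length $\lambda B/R$. In each block the gap between two actions is $\pm a$ with probability $q$ and zero otherwise. Its sign has a hidden bias $\delta$, and we set $qa\delta T\approx R$. A multi-scale random walk (Dekel et al., 2014) hides the gap from a learner who does not switch.

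With $a\approx\lambda^{-1/2}$, one block's gap costs about $\lambda$ to learn, whether by a session or by switches. Spending $R$ therefore leaves the bias hidden if $q\delta^2R/\lambda\lesssim1$.

The learner can also profit inside blocks without learning the bias. Spreading $R$ switches evenly predicts each sign with advantage about $\sqrt{B/T}$, so we need $\delta\gtrsim\sqrt{B/T}$. These constraints give $R\approx r$. ∎

### 3.3 Insights from the Lower Bound and a Matching Algorithm

Long sessions are poor samples only when loss differences persist. The lower bound suggests that persistent differences can also be exploited, even with bandit feedback. Following Cesa-Bianchi et al. (2026), we call this *steering*.

The following algorithm $\pi_{\rm seg}$ steers with bandit feedback and uses the profit to pay for the variance of its sessions. We state it for two actions, with $d_t=\ell_t[1]-\ell_t[2]$.

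**Algorithm 1 ($\pi_{\rm seg}$).** Parameters: $\rho,L,p,\sigma,\beta$.

1. *Probes.* Independently, each round is a *timing probe* with probability $\rho$. Otherwise it is an *estimation probe* with probability $\rho$. In a probe, play a uniformly random action $k$ and record $(-1)^{k+1}2\ell_t[k]/\rho$ as $\xi_t$ or $\zeta_t$, respectively. Unrecorded values are zero.
2. *Sessions.* Cut time into windows of length $L$. Independently with probability $p$, observe both actions throughout a window.
3. *Segments.* Cut each window into consecutive segments. A segment $I$ is *closed* as soon as $|\xi_I|\ge2\sigma$. If the window ends first, it is *open*.
4. *Estimates.* For a closed segment, set $g_I=\zeta_I$. For an open one, set $g_I=d_I/p$ if its window was observed, and $g_I=0$ otherwise.
5. *Play.* In segment $I$, let $w_I=1/(1+e^{G/\beta})$, where $G$ is the sum of all earlier estimates. The *intended action* at round $t\in I$ is action 1 with probability
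$$P_t=w_I-\frac{w_I(1-w_I)}{5\sigma}\sum_{u\in I,\,u<t}\zeta_u .$$
Redraw it only after a probe or at the start of a window. Play it in every round that is not a probe.

If $P_t\notin[0,1]$ or the budget would be exceeded, the algorithm freezes its action and stops probing and observing.

**Proposition 2.** *Under (1), $R^{\rm ex}=O(r\ln T)$ for every fixed $K$.*

The proof, including the extension to $K>2$, is in Appendix C.

*Proof of Theorem 1.* The minimax regret is nondecreasing in $\lambda$. For the upper bound, raise $\lambda$ to $\max\{\lambda,T/B\}$. Then use Proposition 2 if $r\le T^{2/3}$, and (F1) otherwise. For the lower bound, (F2) suffices if $\lambda\le T/B$ or $B\le T^{2/3}$. Otherwise, lower $\lambda$ to $\min\{\lambda,BT^{-1/3}\}$, so that (1) holds, and apply Proposition 1. ∎

## 4 Online Learning with Setup Costs under Total Observation Budget

### 4.1 Minimax Regret

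Without bandit feedback, steering also needs sessions. Define
$$\Gamma=\min\Big\{(\lambda K)^{1/3}T^{2/3},\ T\sqrt{\frac{\lambda K}{\min\{B,T\}}}\Big\}.$$

**Theorem 2.** *For $K\le B\le KT/2$ and $0\le\lambda\le T/K$, with absolute constants,*
$$R^{\rm tot}=\Theta\big(T\sqrt{K/B}+\sqrt{T\ln K}+\Gamma\big).$$

**Remark 2.** For $\lambda=1$ the rate is $T\sqrt{K/\min\{B,T\}}$. For $\lambda\gg1$ the regret falls, stays flat, falls again, and stays flat again. The transitions are at $B=(K/\lambda^2)^{1/3}T^{2/3}$, $B=(\lambda K)^{1/3}T^{2/3}$, and $B=T$. At $\lambda=T/K$ the regret is already linear.

The lower bound follows from (F3) and the next result, which is proved in Appendix D.

**Proposition 3.** *Under the assumptions of Theorem 2, $R^{\rm tot}=\Omega(\Gamma)$, even if action switches are free.*

### 4.2 Learning Algorithms and Upper Bounds

Our framework has two components.

**Steering with One Observation.** The procedure $\mathrm{Steer}(w,I)$ draws an action $A\sim w$ and a uniform round $u\in I$, and plays $A$ through round $u$. With probability $\ell_u[A]$, it then replaces $A$ by a fresh draw from $w$ for the rest of $I$. This is a simple form of the loss-triggered detours of Gan (2026).

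**Lemma 1.** *The expected loss of $\mathrm{Steer}(w,I)$ is at most $\langle w,\ell_I\rangle-\frac{V_w(\ell_I)}{2|I|}+\frac18$.*

*Proof.* Let $c_t[k]=\ell_t[k]-\langle w,\ell_t\rangle$. Then $\mathbb P(X_t=k)=w[k]\big(1-|I|^{-1}\sum_{u\in I,u<t}c_u[k]\big)$. The saving relative to $\langle w,\ell_I\rangle$ is therefore
$$\frac1{|I|}\sum_{u<t}\sum_kw[k]c_u[k]c_t[k]=\frac{V_w(\ell_I)-\sum_{t\in I}V_w(\ell_t)}{2|I|}.$$
Finally, $V_w(\ell_t)\le1/4$. ∎

**Batched Regularized Leader.** A batch consists of $J$ windows of length $L$. There are $N=\lceil T/(JL)\rceil$ batches, and the last is padded with zero losses.

**Algorithm 2.** Fix a convex function $f$. In batch $b$:

1. Let $w$ minimize $\langle w,\sum_{b'<b}g_{b'}\rangle+\sum_kf(w[k])$ over distributions on $[K]$.
2. Independently draw a uniform window $I$ of the batch and a *reference* $A\sim w$. Observe $A$ throughout $I$.
3. Play, and form an estimate $g_b$ from comparisons with $A$, as specified below.

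**Instantiation via Observations Only ($\pi_{\rm obs}$).** Given an integer $m\ge1$, let $\nu_k=\min\{1,\frac m2(w[k]+\frac1K)\}$. Independently draw a set $C$ with $|C|\le m$ and $\mathbb P(k\in C)=\nu_k$. Systematic sampling achieves this: place intervals of lengths $\nu_k$ end to end, and select those hit by a uniformly shifted copy of $\mathbb Z$.

Observe $C$ throughout $I$. Play $A$ outside $I$, and run $\mathrm{Steer}(w,I)$ with initial draw $A$. Use
$$g_b[k]=\frac{J\,\mathbb I\{k\in C\}}{\nu_k}\big(\ell_I[k]-\ell_I[A]\big),\qquad f(z)=\beta\Big(z\ln z-\frac{4\sqrt{Kz}}m\Big).$$

**Proposition 4.** *Under the assumptions of Theorem 2, $R^{\rm tot}=O(T\sqrt{K/B}+\sqrt{T\ln K}+\Gamma)$.*

Appendix E proves this by tuning $\pi_{\rm obs}$, which completes the proof of Theorem 2.

### 4.3 Impact of Feedback Type

Theorem 1 treats $K$ as a constant. A second instantiation shows that bandit feedback also prevents $\lambda$ from multiplying $K$. Only the reference needs a session, since the actions compared with it can be played.

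**Instantiation via Both Types of Feedback ($\pi_{\rm ref}$).** Let $m\ge J\ge3$, and split each window into $m$ pieces of length $D=L/m$. By systematic sampling, draw counts $m_k\in\{\lfloor mw[k]\rfloor,\lceil mw[k]\rceil\}$ with sum $m$ and means $mw[k]$. Arrange $m_k$ copies of each action $k$ in a uniformly random order $C_1,\dots,C_m$.

Play $C_j$ on the $j$-th piece $I_j$ of $I$. Run Steer on each piece of the window that cyclically follows $I$ in the batch. Run Steer once on each of the other $J-2$ windows. Use
$$g_b[k]=\frac J{w[k]}\sum_{j:\,C_j=k}\big(\ell_{I_j}[k]-\ell_{I_j}[A]\big),\qquad f(z)=8J^2D\ln\frac1z+48JL\,z\ln z.$$

**Proposition 5.** *For all $K\le T$, $1\le B\le T$, and $\lambda\ge0$,*
$$R^{\rm ex}=O\big(T\sqrt{K\ln T/B}+\sqrt{\lambda T\ln K}\big).$$

The proof is in Appendix F.

**Remark 3.** With (F1) and (F2), this gives $R^{\rm ex}=\widetilde\Theta(\min\{K^{1/3}T^{2/3},T\sqrt{K/B}\})$ whenever $B\le T$ and $\lambda\le KT/B$. By contrast, suppose $\lambda\ge1$ and $(\lambda K)^{1/3}T^{2/3}\le B\le T$. Then Theorem 2 shows that a learner who discards its bandit feedback has regret $\Omega(\sqrt\lambda\cdot T\sqrt{K/B})$.

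## 5 Related Work

**Observation Budgets.** Seldin et al. (2014) and Cheng et al. (2023) limit the number of observations but allow any arrangement of them. Altschuler and Talwar (2018) limit action switches under bandit or full-information feedback.

**Costly Changes of the Observed Set.** The closest model is that of Shi et al. (2022). There the learner keeps a fixed-size buffer of actions, observes it in every round, and pays for replacements. They obtain $\sqrt T$ regret once the buffer holds two actions, so the $\sqrt T$ dependence in Theorem 2 for $B\ge2T$ is due to them. Their model has no total budget. The rates $T\sqrt{\lambda K/B}$ and $(\lambda T^3/B)^{1/4}$ arise because most rounds cannot be observed.

**Paying for Variance by Reacting.** Cesa-Bianchi et al. (2026) use steering to offset estimation variance for feedback graphs. Gan (2026) uses detours to cancel temporal correlations in bandits with switching costs. Saad and Blanchard (2022) offset the variance of reference-centered estimates through exp-concavity. We build on this principle. What is new here is the tradeoff between sessions, observations, and switches, together with the adaptive segments that attain it and the matching lower bounds.

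**Other Tools.** Difference estimators also appear in Thune and Seldin (2018). Our hybrid regularizers have the forms used by Zimmert and Seldin (2020) and Bubeck et al. (2018).

## 6 Conclusion

Once observations have a setup cost, their arrangement in time matters as well as their number. Bandit feedback then becomes useful at budgets where it was previously redundant.

Two cases remain open. In the extra setting, we have not determined the dependence on $K$ when $\lambda>KT/B$. Our characterizations also do not cover the largest budgets: Theorem 1 stops at $B=T/2$, and Theorem 2 at $B=KT/2$.

## Appendix A. Proof of Proposition 1

We may take $T$ large. We may also take $K=2$, since further actions can copy action 2. Let $\mathcal R$ be the worst-case regret of an algorithm. Put $h=\lfloor\log_2T\rfloor+1$, $\kappa=72h^3$, $c=1/100$, and
$$L=\Big\lceil\frac{\lambda B}r\Big\rceil,\quad a=\frac c{\sqrt{\kappa\lambda}},\quad\delta=\sqrt{\frac{2B}T},\quad\epsilon=\frac{c^3r}{T\sqrt\kappa},\quad q=\frac\epsilon{a\delta}.$$
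By (1), $L\le2\lambda B/r\le T$. Cut time into blocks of length $L$, the last possibly shorter. There are $N\le2T/L\le2r$ blocks. We also have
$$q=\frac{c^2r^3}{\sqrt2\,T^2}\le\frac14,\qquad q\delta^2=\frac{\sqrt2\,c^2\lambda}r,\qquad qaB\le\frac{\epsilon T}2.$$

**Step 1: The instance.** Draw a uniform sign $\chi$. Independently in each block $b$, let $\Delta_b=\pm a$ with probabilities $q(1\pm\chi\delta)/2$, and $\Delta_b=0$ otherwise.

Each block also has an independent multi-scale random walk. In the block's local time, $W_0=0$ and
$$W_t=W_{{\rm pa}(t)}+\mathcal N\big(0,(12h)^{-2}\big),$$
where ${\rm pa}(t)$ is $t$ minus the largest power of two dividing $t$. Each $W_t$ is a sum of at most $h$ increments, and each round lies in at most $h$ of the intervals $({\rm pa}(t),t]$. Set $\ell_t[2]=\frac12+W_t$ and $\ell_t[1]=\ell_t[2]-\Delta_b$.

All losses lie in $[0,1]$ except with probability $2T^{-3}$. Let the algorithm clip what it sees to $[0,1]$. Its expected regret on the unclipped instance, against the action favored by $\chi$, is then at most $\mathcal R+1$.

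**Step 2: One block.** Fix the history before block $b$, including the algorithm's random seed. Let $P_0,P_+,P_-$ be the laws of the block's transcript given $\Delta_b=0,a,-a$. Let $E$ be the event that the block contains an extra observation, and let $s$ count the switches inside the block. Define
$$x_b=P_0(E),\qquad y_b=\kappa a^2\,\mathbb E_{P_0}[s+1].$$

Let $\bar P_0,\bar P_\pm$ be the laws of the transcript stopped just before the first extra observation is revealed. Before that time, the difference between the losses seen at $t$ and ${\rm pa}(t)$ is a fresh Gaussian. Its mean depends on $\Delta_b$ only if $X_t\ne X_{{\rm pa}(t)}$, where local round 0 counts as action 2 with loss $1/2$. This happens at most $h(s+1)$ times. The chain rule gives ${\rm KL}(\bar P_0\|\bar P_\pm)\le y_b$.

The stopped and full transcripts agree outside $E$. Writing $p$ for densities, we obtain
$${\rm TV}(P_+,P_-)\le x_b+\sum_\pm{\rm TV}(\bar P_\pm,\bar P_0)\le x_b+\sqrt{2y_b},\tag{2}$$
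$$\int\frac{(p_+-p_-)^2}{p_++p_-}\le4x_b+8y_b.\tag{3}$$
For (2), bound the contribution of $E$ by $\frac12\sum_\pm P_\pm(E)$ and use Pinsker's inequality. For (3), the integrand outside $E$ is at most $4\sum_\pm(\sqrt{p_\pm}-\sqrt{p_0})^2$. The integral over $E$ is at most
$$\sum_\pm P_\pm(E)\le4x_b+2\sum_\pm\int_E(\sqrt{\bar p_\pm}-\sqrt{\bar p_0})^2.$$
Now use $\int(\sqrt{\bar p_\pm}-\sqrt{\bar p_0})^2\le{\rm KL}(\bar P_0\|\bar P_\pm)$.

**Step 3: Information about $\chi$.** Let $F=\mathbb E[S+\lambda n]$ and $\phi=1+F/r$. The sessions meet at most $B/L+2n$ blocks. Given the history, $\Delta_b=0$ with probability at least $3/4$. Hence
$$\mathbb E\sum_bx_b\le\frac43\Big(\frac BL+\frac{2F}\lambda\Big)\le\frac{3\phi r}\lambda,\qquad\mathbb E\sum_by_b\le\frac{4c^2}{3\lambda}(F+N)\le\frac{3c^2\phi r}\lambda.\tag{4}$$

Let $\mathbb P_\chi$ be the law of the whole transcript given $\chi$. Let $\mathbb Q$ be its law when $\chi$ is replaced by 0. Their conditional densities on block $b$ differ by $\chi q\delta(p_+-p_-)/2$, and that of $\mathbb Q$ is at least $q(p_++p_-)/2$.

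Bound each conditional KL divergence by the chi-squared divergence and use (3) and (4):
$$\frac12\sum_\chi{\rm KL}(\mathbb P_\chi\|\mathbb Q)\le q\delta^2\,\mathbb E\sum_b(2x_b+4y_b)\le9c^2\phi .$$
Pinsker's inequality then gives ${\rm TV}(\mathbb P_1,\mathbb P_{-1})\le5c\sqrt\phi$.

**Step 4: The regret.** Let $z_b$ be the number of plays of action 1 minus that of action 2 in block $b$. The expected excess loss over the favored action is $\frac12(\epsilon T-\mathbb E\sum_b\Delta_bz_b)$. Given $\chi$ and the history,
$$\mathbb E[\Delta_bz_b]=\frac{qa}2\big(\mathbb E_{P_+}z_b-\mathbb E_{P_-}z_b\big)+\chi\epsilon\bar z_b,\qquad\bar z_b=\tfrac12\big(\mathbb E_{P_+}z_b+\mathbb E_{P_-}z_b\big).$$

The sum $\sum_b\bar z_b$ is a function of the transcript with absolute value at most $T$. By Step 3, the second terms contribute at most $5c\sqrt\phi\,\epsilon T$ in total.

By (2), the first term is at most $qaL(x_b+\sqrt{2y_b})$. Use (4), the bound $qaL/\lambda\le\epsilon T/r\le c^3$, and Cauchy–Schwarz:
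$$qaL\,\mathbb E\sum_bx_b\le\tfrac23\epsilon T+F,\qquad qaL\,\mathbb E\sum_b\sqrt{2y_b}\le\frac\epsilon\delta\sqrt{24c^2\phi TB}\le4c\sqrt\phi\,\epsilon T.$$
Since $\sqrt\phi\le1+F/r$,
$$2(\mathcal R+1)\ge F+\epsilon T\big(\tfrac13-9c\sqrt\phi\big)\ge\epsilon T\big(\tfrac13-9c\big)\ge\epsilon T/5 .$$
As $\epsilon T=\Theta(r/\ln^{3/2}T)$, the proof is complete. ∎

## Appendix B. An Auxiliary Lemma

We use the following form of the standard local-norm bound.

**Lemma 2.** *Let $f''(z)$ be a nonzero combination of $z^{-1},z^{-3/2},z^{-2}$ with nonnegative coefficients, and let $\psi(w)=\sum_kf(w[k])$. Let $w_b$ minimize $\langle w,\sum_{b'<b}g_{b'}\rangle+\psi(w)$ over distributions. If $|g_b[k]|\le w_b[k]f''(w_b[k])/4$ for all $b,k$, then for every distribution $v$,*
$$\sum_b\langle w_b-v,g_b\rangle\le\psi(v)-\min\psi+2\sum_{b,k}\frac{g_b[k]^2}{f''(w_b[k])}.$$

*Proof.* Let $\Phi_b$ be the minimum that defines $w_b$. The minimizer is interior, so
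$$\langle w_b,g_b\rangle-(\Phi_{b+1}-\Phi_b)=\max_u\{\langle w_b-u,g_b\rangle-D_\psi(u,w_b)\},$$
where $D_\psi$ is the Bregman divergence. Relax the maximum to all positive vectors $u$, and consider one coordinate, with values $w$ and $g$.

On $(0,2w]$ we have $f''\ge f''(w)/4$. Thus $f'(2w)-f'(w)\ge|g|$, so the concave objective is maximized in $(0,2w]$. There it is at most
$$(w-u)g-f''(w)(u-w)^2/8\le2g^2/f''(w).$$
Sum over $b$. The first minimum is $\min\psi$, and the last is at most $\langle v,\sum_bg_b\rangle+\psi(v)$. ∎

We call the last sum in Lemma 2 the *variance term*.

## Appendix C. Proof of Proposition 2

First let $K=2$ and $T$ be large. For a large absolute constant $C_0$, set
$$\rho=\frac rT,\quad L=\Big\lfloor\frac{\lambda B}{120\,r\ln T}\Big\rfloor,\quad p=\frac B{8T},\quad\sigma=\frac{C_0\,rB\ln T}T,\quad\beta=\frac{40\sigma}p.$$
By (1), $1\le L\le B/(120\ln T)$, and both $\sqrt{L/\rho}$ and $1/\rho$ are at most $rB/T$. In particular, $\sigma\ge1$.

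**Step 1: A good event.** We analyze the formulas of Algorithm 1 without the freezing rule. The $\xi_t$ are independent with means $d_t$, and the $\zeta_t$ are independent with means $(1-\rho)d_t$. All have magnitude at most $2/\rho$ and second moment at most $4/\rho$.

By Bernstein's inequality, with probability $1-O(T^{-10})$ every interval $I$ inside a window satisfies
$$|\xi_I-d_I|\le\sigma,\qquad|\zeta_I-(1-\rho)d_I|\le\sigma.\tag{5}$$
The expected number of observed windows is at most $B/(4L)$. By a Chernoff bound, the number exceeds $B/(2L)$ with probability at most $e^{-B/(12L)}\le T^{-10}$.

The first inequality in (5) gives $|d_H|\le3\sigma+1\le4\sigma$ for every prefix $H$ of a segment. It also gives $|d_I|\ge\sigma$ for every closed segment $I$. The second inequality then gives $|\zeta_H|\le5\sigma$.

On these events the algorithm never freezes, and $|g_I|\le\beta/4$. All sums in Steps 2 and 3 are $O(T^5)$ on every outcome. The exceptional event therefore changes their expectations by $o(1)$.

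**Step 2: The profit from steering.** Condition on the timing probes, which fixes the segments, and suppose they satisfy the first inequality in (5). Let $\mathcal M$ be their set of rounds. The $\zeta_t$ are now independent with means $d_t\mathbb I\{t\notin\mathcal M\}$.

Put $\omega_I=w_I(1-w_I)$. Given also the past at the start of $I$,
$$\mathbb E\sum_{t\in I}P_td_t=w_Id_I-\frac{\omega_I}{5\sigma}\sum_{\substack{u<t\text{ in }I\\u\notin\mathcal M}}d_ud_t\le w_Id_I-\frac{\omega_Id_I^2}{10\sigma}+\frac{|I|}{\sigma}+|\mathcal M\cap I|.\tag{6}$$
Here we used $2\sum_{u<t}d_ud_t\ge d_I^2-|I|$, and that each suffix sum of $d$ in $I$ has magnitude at most $8\sigma$.

**Step 3: The cost of estimation.** Whether a window is observed affects only the estimate of its last segment, so it is independent of that segment's weight. Under the conditioning of Step 2, every segment thus satisfies $|\mathbb Eg_I-d_I|\le|\mathcal M\cap I|$.

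An open segment has $\mathbb Eg_I^2=d_I^2/p$. On the good event, a closed segment has $g_I^2\le25\sigma^2\le2d_I^2/p$, because $p\le1/16$.

Apply Lemma 2 with $f(z)=\beta z\ln z$ to the vectors $((1-w_I)g_I,-w_Ig_I)$, which generate the weights $w_I$. For $v\in\{0,1\}$,
$$\mathbb E\sum_I(w_I-v)d_I\le\beta\ln2+\frac4{\beta p}\,\mathbb E\sum_I\omega_Id_I^2+\rho T+o(1).$$
Since $4/(\beta p)=1/(10\sigma)$, the quadratic term cancels against (6). The intended actions therefore have expected excess loss $O(\beta+T/\sigma+\rho T)=O(r\ln T)$.

Each probe or window adds $O(1)$ in loss and switches, for a total of $O(\rho T+T/L)=O(r\ln T)$. The sessions cost $O(\lambda B/L)=O(r\ln T)$.

**Step 4: More actions.** Let $\mathcal A_1$ always intend action 1. For $k=2,\dots,K$, let an independent copy $\mathcal A_k$ of Algorithm 1 choose between action $k$ and the intended action of $\mathcal A_{k-1}$. Give each copy the budget $B/K^2$, and raise $\lambda$ by the factor $K^2$ in its tuning. This multiplies $r$ by $K$. If the new $r$ exceeds $T^{2/3}$, use (F1) instead.

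When a copy observes a window, observe all $K$ actions. If a lower copy probes in some round, define both losses of $\mathcal A_k$ in that round to be zero. Only the lowest probing copy then needs to play its probe. When no copy probes, play the intended action of $\mathcal A_K$.

Each copy learns only from its own probes and windows, so it does not influence lower copies. Conditionally on them, it faces an oblivious sequence, and Steps 1–3 apply. The zeroed rounds change its excess loss by at most the number of probes. Intended actions change only after probes or at window boundaries. Summing over the copies proves the claim. ∎

## Appendix D. Proof of Proposition 3

Assume $\lambda>0$, and let $\mathcal R$ be the worst-case regret of an algorithm. Cut time into blocks of length $L$, the last possibly shorter. A *cell* is a pair of an action and a block, and its size is the length of the block.

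**Case 1: $B\ge T/16$.** Here $\Gamma\le4\sqrt{\lambda KT}$. Let $L=\lceil\sqrt{\lambda KT}\rceil\le T$, so that $L(L-1)\le2\lambda KT$.

Run the algorithm with all losses equal to $1/2$. Then $\mathbb En\le\mathcal R/\lambda$. At least $KT/2$ entries are unobserved, and at most $2n$ cells are partly observed. So the wholly unobserved cells have total size at least $KT/2-2(L-1)n$.

Choose one of the at most $2KT/L$ cells uniformly. By a fair coin, set all its losses to 0 or all to 1. Some action is best in every round, so the regret is nonnegative on every run. If the cell was wholly unobserved, the run does not change, and the regret averaged over the coin is at least a quarter of the cell's size. Hence
$$\mathcal R\ge\frac L{8KT}\Big(\frac{KT}2-\frac{2(L-1)\mathcal R}\lambda\Big)\ge\frac L{16}-\frac{\mathcal R}2,$$
which gives $\mathcal R\ge L/24$.

**Case 2: $B<T/16$.** Raise $B$ to $\max\{B,(\lambda K)^{1/3}T^{2/3}/16\}$, which is at most $T/16$. It suffices to show $\mathcal R=\Omega(T\sqrt{\lambda K/B})$ for this $B$. Set
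$$\epsilon=\frac1{16}\sqrt{\frac{\lambda K}B},\qquad q=\frac{\epsilon T}{16B},\qquad L=\Big\lceil\frac\lambda{4q}\Big\rceil,$$
so that $\epsilon\le q\le1/4$.

Under $\mathbb P_0$, each cell is independently *good* (loss 0 throughout) with probability $q$, and has loss 1 otherwise. Under $\mathbb P_k$, the cells of action $k$ are good with probability $q+\epsilon$ instead. Let $N_k$ count the plays of action $k$. Let $M\le B/L+2n$ count the cells ever observed.

A play in a cell not yet observed is good with the cell's prior probability. Each observed good cell allows at most $L-1$ later plays. Under $\mathbb P_k$, the expected number of good plays is therefore at most
$$qT+\epsilon\,\mathbb E_kN_k+2q(L-1)\mathbb E_kM\le qT+\epsilon\,\mathbb E_kN_k+2qB+\lambda\mathbb E_kn.$$
Under $\mathbb P_0$ it is similarly at most $qT+qB+\lambda\mathbb E_0n/2$. Thus
$$\mathcal R\ge\epsilon(T-\mathbb E_kN_k)-2qB,\qquad\mathcal R\ge\lambda\mathbb E_0n/2-qB.\tag{7}$$

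Suppose $\mathcal R<2qB=\epsilon T/8$. The second inequality gives $\mathbb E_0M\le16qB/\lambda$. Only the first observation of a cell is informative, so
$$\sum_k{\rm KL}(\mathbb P_0\|\mathbb P_k)\le\frac{2\epsilon^2}q\,\mathbb E_0M\le\frac K8,$$
where the divergences are between transcripts. Pinsker's and Jensen's inequalities give $\frac1K\sum_k\mathbb E_kN_k\le T/K+T/4\le3T/4$. Averaging the first inequality in (7) now gives $\mathcal R\ge\epsilon T/8$, a contradiction. ∎

## Appendix E. Proof of Proposition 4

**A general bound for $\pi_{\rm obs}$.** Let $\beta\ge4JL$. The conditional mean of $g_b$ is the batch's loss vector minus a multiple of the all-ones vector. By the AM–GM inequality,
$$\frac1{\nu_k}\le1+\frac{\sqrt K}{m\sqrt{w[k]}}=\frac{w[k]f''(w[k])}\beta .$$
So Lemma 2 applies. The range of $\psi$ is at most $\beta(\ln K+4K/m)$.

For $A\sim w$ we have $\mathbb E\sum_kw[k](y[k]-y[A])^2=2V_w(y)$. Hence the expected variance term of a batch is at most $(4J^2/\beta)\,\mathbb EV_w(\ell_I)$. By Lemma 1, steering saves at least $\mathbb EV_w(\ell_I)/(2L)-1/8$.

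A batch has at most three switches and $m+1$ sessions, and $V_w(\ell_I)\le L^2/4$. The regret is therefore at most
$$\beta\Big(\ln K+\frac{4K}m\Big)+N\Big[\Big(\frac{J^2L^2}\beta-\frac L8\Big)_++4+\lambda(m+1)\Big].\tag{8}$$
The positive part vanishes for $\beta=8J^2L$. The algorithm makes at most $(m+1)\min\{NL,T\}$ observations.

**Case 1: $B\ge2T$.** Take $J=1$, $\beta=8L$, and
$$m=\min\{\lfloor B/T\rfloor-1,\lceil K/\ln K\rceil\},\qquad L=\Big\lceil\sqrt{(1+\lambda m)mT/K}\Big\rceil.$$
The budget is respected, $\ln K=O(K/m)$, and $K/m\le3KT/B+\ln K$. Thus (8) is
$$O\big(LK/m+(1+\lambda m)(T/L+1)\big)=O\big(T\sqrt{K/B}+\sqrt{T\ln K}+\sqrt{\lambda KT}\big).$$
We used $\lambda K\le T$, which also gives $\Gamma=\sqrt{\lambda KT}$.

**Case 2: $B<2T$.** Take $m=1$. Let $\mu=1+\lambda\le2T/K$ and $J_0=\lceil4T/B\rceil\ge3$. Whenever $J\ge J_0$ and $JL\le T$, we have $N\le2T/(JL)$, so the budget is respected. We use two tunings.

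*(a)* Take $L=1$, $J=\max\{J_0,\lceil(\mu^2T/K)^{1/3}\rceil\}$, and $\beta=4\sqrt{JT/K}$. If $JK\le T$, then $\beta\ge4J$, and (8) is
$$O(\sqrt{JKT})=O\big(T\sqrt{K/B}+(\mu K)^{1/3}T^{2/3}\big).$$
If $JK>T$, playing a fixed action without observing meets the same bound.

*(b)* If $J_0^3K\le\mu T$, take $J=J_0$, $L=\lceil\sqrt{\mu T/(KJ^3)}\rceil$, and $\beta=8J^2L$. Then $JL\le2\sqrt{\mu T/(KJ)}\le T$, and (8) is
$$O\big(J^2LK+\mu T/(JL)\big)=O\big(T\sqrt{\mu K/B}\big).$$
If $J_0^3K>\mu T$, then tuning (a) has $J\le2\mu J_0$, so it already meets this bound.

The better of the two tunings gives the claim with $\mu$ in place of $\lambda$. For $\lambda\ge1$ we have $\mu\le2\lambda$. For $\lambda<1$, the bound in (b) is $O(T\sqrt{K/B})$. ∎

## Appendix F. Proof of Proposition 5

Each $C_j$ has law $w$ and is independent of $(I,A)$. So the conditional mean of $g_b$ is again the batch's loss vector, up to a multiple of the all-ones vector. Since $m_k\le mw[k]+1$, we have $|g_b[k]|\le JL+JD/w[k]$, and Lemma 2 applies.

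For $j\ne j'$, the probability that $C_j=C_{j'}=k$ does not depend on $j,j'$. It equals
$$\frac{\mathbb E[m_k(m_k-1)]}{m(m-1)}\le2w[k]^2.$$
With $y_j=\ell_{I_j}[k]-\ell_{I_j}[A]$, this gives
$$\mathbb E\big[g_b[k]^2\mid I,A\big]\le J^2\Big(\frac{\sum_jy_j^2}{w[k]}+2\Big(\sum_jy_j\Big)^2\Big).$$
Use $f''(z)\ge8J^2D/z^2$ for the first part and $f''(z)\ge48JL/z$ for the second. The expected variance term of the batch is then at most
$$\frac1{2D}\,\mathbb E\sum_jV_w(\ell_{I_j})+\frac J{6L}\,\mathbb EV_w(\ell_I).$$

Every cyclic shift of $I$ is a uniform window, and $J-2\ge J/3$. By Lemma 1, steering on pieces pays for the first term, and steering on whole windows pays for the second, up to an additive $(m+J)/8$.

A batch has at most $5m$ switches and one session. Compare with $v=(1-\frac1T)e_k+\frac1{KT}\mathbf 1$, whose loss exceeds that of action $k$ by at most 1. The regret is at most
$$1+8J^2DK\ln T+48JL\ln K+N(6m+\lambda).\tag{9}$$

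Take $J=\lceil3T/B\rceil$. If $J^3K\ln T>T$, the claim follows from (F1). Otherwise take
$$D=\Big\lceil\sqrt{\frac T{J^3K\ln T}}\Big\rceil,\qquad m=J+\Big\lceil\frac{\sqrt{\lambda T/\ln K}}{JD}\Big\rceil .$$
The first three terms of (9) are $O(\sqrt{JKT\ln T}+\sqrt{\lambda T\ln K})$. If $JL>T$, this bound is $\Omega(T)$ and the claim is trivial.

Otherwise $N\le2T/(JL)$, so the algorithm makes at most $NL\le B$ extra observations. Finally, $Nm\le2\sqrt{JKT\ln T}$ and $N\lambda\le2\sqrt{\lambda T\ln K}$. ∎
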